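# AN ELEMENTARY CONVERGENCE PROOF FOR THE ε-SUBGRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorem of Bertsekas and Mitter for the ε-subgradient method. As in the original theorem, the cost is a proper, lower semicontinuous convex function on $R^d$ that is bounded below and may take the value $+\infty$. The costs of the iterates tend to the infimum, and the iterates approach the set of minimizers if that set is nonempty and bounded. The proof uses one separation of a segment from the epigraph and one argument with nested compact sets. It needs no conjugate functions, support function formula or recession cones. It also shows that the error in the cost eventually decreases geometrically, for all admissible values of the parameters.

**1. General remarks.** The ε-subgradient method of Bertsekas and Mitter [1] minimizes a nondifferentiable convex function by moving along directions that lower the cost by more than a current tolerance. The tolerance is reduced only when no such direction exists. The main theorem [1, Prop. 3] asserts convergence for every permitted choice of directions and step sizes.

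The proof in [1] is brief, but two parts of it are taken from Rockafellar's treatise [2]. That every permitted direction gives the required decrease is deduced from the formula for the support function of the ε-subdifferential [2, p. 220]. The behavior of the iterates is deduced from four results based on the theory of recession directions [2, Cor. 8.7.1, Thm. 27.2, Cors. 27.2.1 and 27.2.2]. Later accounts of ε-descent include those of Hiriart-Urruty and Lemaréchal [3, Chaps. XI and XIII] and of Bertsekas, Nedić and Ozdaglar [4]. They also start from the support function formula. (The descriptions of [3] and [4] are from memory, and no proof below depends on them.)

In this paper each of the two borrowed parts is replaced by a direct argument of one paragraph. Both arguments have classical antecedents. For real-valued functions, the support function formula can be proved by separating a half-line from the epigraph, as in [4]. We use a tilted compact segment instead, which makes infinite values harmless. Segments also appear, together with Ekeland's principle, in a related estimate of Jules and Lassonde [5, Thm. 2.1]. Trapping approximate minimizers of a convex function inside a sphere is a standard device; see Hjort and Pollard [6, Lemma 2]. Finally, our estimate for the cost adapts a calculation that [1, § 3] makes under restrictions on the parameters. Our contribution is to reduce the whole theorem to these elementary steps.

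The complete proof is in § 2. In § 3 we read off a rate of convergence and a bound for the line search. In § 4 we compare the argument with earlier ones.

**2. The ε-subgradient method.** Throughout, $f:R^d\to(-\infty,+\infty]$ is convex, lower semicontinuous and finite at some point, and
$$f_*=\inf_x f(x)>-\infty .$$
Thus the epigraph $\{(z,w)\mid w\ge f(z)\}$ and the level sets of $f$ are closed and convex. For $f(x)<\infty$ and $\varepsilon>0$, the *ε-subdifferential* $\partial_\varepsilon f(x)$ consists of the vectors $p$ such that
$$f(z)\ge f(x)-\varepsilon+\langle z-x,p\rangle\quad\text{for all } z\in R^d. \tag{1}$$
Putting $p=0$ in (1), we see that
$$0\in\partial_\varepsilon f(x)\iff f(x)-f_*\le\varepsilon. \tag{2}$$

We need the simplest separation theorem: *if $K$ and $C$ are disjoint nonempty convex sets in a Euclidean space, with $K$ compact and $C$ closed, then they lie in opposite open half-spaces of some hyperplane.* To see this, take a nearest pair $u\in K$, $v\in C$. Differentiating the squared distance along segments issuing from $u$ and from $v$ gives $\langle w-u,v-u\rangle\le0$ for $w\in K$ and $\langle w-v,v-u\rangle\ge0$ for $w\in C$. The perpendicular bisector of $u$ and $v$ is therefore such a hyperplane.

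PROPOSITION 1. *Let $f(x)<\infty$, $\varepsilon>0$ and $y\in R^d$. Then*
$$\sup_{p\in\partial_\varepsilon f(x)}\langle y,p\rangle<0\iff f(x+\lambda y)<f(x)-\varepsilon\ \text{ for some }\lambda>0. \tag{3}$$

*Proof.* If such a $\lambda$ exists, then (1) bounds every $\lambda\langle y,p\rangle$ above by the fixed negative number $f(x+\lambda y)-f(x)+\varepsilon$.

Suppose there is no such $\lambda$, and fix $t>0$. Then the segment
$$\text{from }\ (x,\ f(x)-\varepsilon)\ \text{ to }\ (x+ty,\ f(x)-2\varepsilon)$$
misses the epigraph, so some hyperplane strictly separates the two sets. It passes between $(x,f(x)-\varepsilon)$ and $(x,f(x))$, and so it is not vertical. Hence it is the graph of an affine function $\ell\le f$ with
$$\ell(x)>f(x)-\varepsilon,\qquad \ell(x+ty)>f(x)-2\varepsilon .$$
Let $p$ be the gradient of $\ell$. The first inequality and $\ell\le f$ give $p\in\partial_\varepsilon f(x)$. The second and $\ell(x)\le f(x)$ give
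$$t\langle y,p\rangle=\ell(x+ty)-\ell(x)>-2\varepsilon. \tag{4}$$
Since $t$ can be arbitrarily large, the supremum in (3) is nonnegative. Q.E.D.

The algorithm of [1] is as follows.

ε-SUBGRADIENT METHOD.

*Step* 1. Fix $\varepsilon_0>0$, $a\in(0,1)$ and a starting point $x_0$ of finite cost.

*Step* 2. If $x_n$ minimizes $f$, stop. Otherwise try $\varepsilon=\varepsilon_n,\ a\varepsilon_n,\ a^2\varepsilon_n,\dots$ in turn, rejecting each value for which $0\in\partial_\varepsilon f(x_n)$. Let $\varepsilon_{n+1}$ be the first value not rejected.

*Step* 3. Take any $y_n$ with $\sup\{\langle y_n,p\rangle\mid p\in\partial_{\varepsilon_{n+1}}f(x_n)\}<0$.

*Step* 4. Take any $\lambda_n>0$ for which $x_{n+1}=x_n+\lambda_ny_n$ satisfies $f(x_{n+1})<f(x_n)-\varepsilon_{n+1}$. Repeat from Step 2.

Every step can be carried out. If $x_n$ is not a minimizer, then by (2) the trials in Step 2 end, and there is a point $z$ with $f(z)<f(x_n)-\varepsilon_{n+1}$. By Proposition 1, the direction $z-x_n$ is permitted in Step 3, and every permitted direction admits a step size in Step 4.

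We can now prove the theorem of Bertsekas and Mitter. Write $g_n=f(x_n)-f_*$, let $M$ be the set of minimizers of $f$, and let $B$ be the closed unit ball.

PROPOSITION 2. *Unless the method stops at a minimizer, it produces an infinite sequence $\{x_n\}$ with the following properties.*

(a) *$f(x_n)\to f_*$. More precisely, for all $n\ge0$,*
$$g_{n+1}<g_n-\min\{\varepsilon_0,\ a g_n\}. \tag{5}$$

*When $M$ is nonempty and bounded, the following also hold.*

(b) *The sequence has a cluster point, and all its cluster points lie in $M$.*

(c) *For each $r>0$, we have $x_n\in M+rB$ for all sufficiently large $n$.*

(d) *If $M=\{\bar x\}$, then $x_n\to\bar x$.*

*Proof.* By Step 4, $g_{n+1}<g_n-\varepsilon_{n+1}$. Either $\varepsilon_{n+1}=\varepsilon_0$, or the value $\varepsilon_{n+1}/a$ was rejected at some iteration $i\le n$. In the latter case (2) gives $\varepsilon_{n+1}\ge ag_i\ge ag_n$. This proves (5). The limit $g\ge 0$ of the decreasing sequence $\{g_n\}$ therefore satisfies $\min\{\varepsilon_0,ag\}\le0$. So $g=0$, which is (a).

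The closed convex sets $L_n=\{x\mid f(x)\le f(x_n)\}$ decrease, and by (a) their intersection is $M$. Let $M$ be nonempty and bounded, and let $r>0$. The set
$$S=\{x\mid \operatorname{dist}(x,M)=r\}$$
is compact and disjoint from $M$. The nested compact sets $L_n\cap S$ thus have empty intersection, so one of them, say $L_m\cap S$, is empty. On the convex set $L_m$, the continuous function $\operatorname{dist}(\cdot,M)$ takes the value $0$ but not the value $r$. It is therefore less than $r$ throughout $L_m$. Since $x_n\in L_m$ for $n\ge m$, this proves (c), of which (d) is a special case. It also shows that $\{x_n\}$ is bounded. Each cluster point lies in every closed set $L_n$, and hence in $M$. This proves (b). Q.E.D.

**3. Practical aspects of the method.** Two quantitative facts follow from the same proof. The first concerns the number of descent steps; it does not count the work of finding a direction.

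COROLLARY 1. *Suppose the method produces an infinite sequence, and let $N$ be the least nonnegative integer with $N\ge g_0/\varepsilon_0-1/a$. Then*
$$g_n\le(1-a)^{n-N}\,\varepsilon_0/a\quad\text{for all } n\ge N. \tag{6}$$

*Proof.* By (5), each step taken while $g_n>\varepsilon_0/a$ lowers $g_n$ by more than $\varepsilon_0$. Hence $g_N\le\varepsilon_0/a$. For $n\ge N$, inequality (5) reads $g_{n+1}<(1-a)g_n$. Q.E.D.

The Lemma in [1, § 3] gives geometric decrease when $g_0\le\varepsilon_0$ and $a\ge1/2$. Corollary 1 needs neither restriction, and it does not require a minimizer to exist.

The second fact concerns Step 4. In [1], exact minimization along the half-line is justified when $M$ is nonempty and compact. Without that assumption one can search a bounded interval instead.

COROLLARY 2. *Let $f(x)<\infty$ and $\varepsilon,\delta>0$, and suppose that $\langle y,p\rangle\le-\delta$ for all $p\in\partial_\varepsilon f(x)$. Then the minimum of $f(x+\lambda y)$ over $0\le\lambda\le2\varepsilon/\delta$ is attained and is less than $f(x)-\varepsilon$.*

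*Proof.* The minimum is attained by lower semicontinuity. If it were at least $f(x)-\varepsilon$, the segment in the proof of Proposition 1, with $t=2\varepsilon/\delta$, would miss the epigraph. Then (4) would give $p\in\partial_\varepsilon f(x)$ with $\langle y,p\rangle>-\delta$, a contradiction. Q.E.D.

The direction proposed in [1] is $y=-\bar p/\|\bar p\|$, where $\bar p\ne0$ is the element of least norm in $\partial_\varepsilon f(x)$. For this direction one may take $\delta=\|\bar p\|$, so the interval is known as soon as the direction is.

**4. Comparison with earlier proofs.** The original proof of (a) is already elementary. Ours is of similar length and also gives the rate (5). The simplification lies in the other two parts.

For (b)–(d), the four results quoted in [1] are replaced by the second paragraph of the proof of Proposition 2. That paragraph uses convexity only to know that the level sets are connected.

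For the descent property, [1] uses the identity
$$\sup_{p\in\partial_\varepsilon f(x)}\langle y,p\rangle=\inf_{\lambda>0}\frac{f(x+\lambda y)-f(x)+\varepsilon}{\lambda}. \tag{7}$$
In [2] this is obtained from conjugacy and a description of the closure of the positively homogeneous function generated by a convex function. Proposition 1 bypasses that theory. It does not even need to know in advance that $\partial_\varepsilon f(x)$ is nonempty, since an empty supremum can be read as $-\infty$.

The half-line argument for real-valued functions does not extend unchanged to the present setting, as the following example shows.

*Example.* On $R^2$, let $f(u,v)=\max\{-\sqrt{uv},-2\}$ for $u,v\ge0$, and let $f=+\infty$ elsewhere. This function satisfies our assumptions. Take $x=(0,0)$, $y=(1,0)$ and $\varepsilon=1$. The half-line $\{(\lambda,0,-1)\mid\lambda\ge0\}$ misses the epigraph. A nonvertical hyperplane separating the two sets, even weakly, would give a vector $p\in\partial_1f(x)$ with $p_1\ge0$. But (1) at $z=(u,4/u)$ reads
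$$-2\ge-1+p_1u+4p_2/u,$$
which then fails for large $u$. So no such hyperplane exists. The tilted segments avoid this obstruction, because each of them is compact and can be strictly separated from the epigraph.

**5. Conclusions.** The convergence theorem of [1] follows, with its original hypotheses and all four conclusions, from the definition of an ε-subgradient, nearest-point separation and elementary topology in $R^d$. We know of no earlier proof of the full statement that needs so little. The same argument gives a geometric rate for all admissible parameters and an explicit interval for the line search.

REFERENCES

[1] D. P. BERTSEKAS AND S. K. MITTER, *A descent numerical method for optimization problems with nondifferentiable cost functionals*, SIAM J. Control, 11 (1973), pp. 637–652.

[2] R. T. ROCKAFELLAR, *Convex Analysis*, Princeton University Press, Princeton, N.J., 1970.

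[3] J.-B. HIRIART-URRUTY AND C. LEMARÉCHAL, *Convex Analysis and Minimization Algorithms II*, Springer-Verlag, Berlin, 1993.

[4] D. P. BERTSEKAS, A. NEDIĆ AND A. E. OZDAGLAR, *Convex Analysis and Optimization*, Athena Scientific, Belmont, Mass., 2003.

[5] F. JULES AND M. LASSONDE, *Subdifferential test for optimality*, arXiv:1212.0532, 2012.

[6] N. L. HJORT AND D. POLLARD, *Asymptotics for minimisers of convex processes*, preprint, 1993; arXiv:1107.3806.
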